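# A Successive Underestimation Method with Additive Complexity for Convex Programs with an Additional Multiplicative Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex minimization over a convex body in $R^n$ under the additional constraint $f_1\cdots f_p\le b$, where $p$ is fixed and the $f_j\ge1$ are convex. If the constraint may be violated by a factor $1+\epsilon$, known techniques reduce this problem to $O(N)$ convex programs, where $N=(1+\ln b/\sqrt\epsilon)^{p-1}$. We show that the logarithmic cost of accuracy need be paid only once, rather than for each program. A branch-and-bound algorithm solves the whole problem with $O(n(N+\ln(\kappa/\epsilon)))$ calls to a separation and subgradient oracle, where $\kappa$ measures conditioning and objective accuracy. For $b\ge2$, $n\ge4p$ and small $\epsilon$, this order is optimal even among randomized algorithms. If the relaxed constraint is binding, and a $\nu$-self-concordant barrier and a central starting point are given, a parametric method needs $O(\sqrt\nu(N+\ln(\nu\kappa/\epsilon)))$ Newton steps.

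## 1 Introduction

Our aim is to determine how many function and subgradient evaluations are needed for the nonconvex problem

$$\text{P}\quad\left|\begin{array}{ll}\text{minimize}&f_0(x)\\ \text{subject to}&x\in X,\quad f_1(x)\cdots f_p(x)\le b,\end{array}\right.$$

where $X\subset R^n$ is compact and convex and the $f_j:R^n\to R$ are convex. The factors are positive on $X$, and we scale them to be at least $1$ there. Let $b\ge1$, $0<\epsilon\le1$ and

$$L=\ln b,\qquad N=(1+L/\sqrt\epsilon)^{p-1}.$$

The number $p\ge2$ is fixed. Implied constants depend only on $p$ unless stated otherwise.

For $p=2$, Kuno, Konno and Yamamoto [7, Theorem 3.3] proved that a branch-and-bound algorithm finds an $\epsilon$-optimal solution in finitely many iterations. Their proof gives $O(1+L/\epsilon)$ convex programs, each solved exactly. Several factors were treated in [9], and geometric grids with ratio $1+\epsilon$ also underlie the approximation schemes in [10,13]. Second-order approximation, as used by Vavasis [18] and Rote [16] (see also [3]), replaces $\epsilon$ by $\sqrt\epsilon$. For P it leads to $O(N)$ convex programs, and we claim no novelty for this count.

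Solving these programs by the center-of-gravity method [11] takes $O(nN\ln(\kappa/\epsilon))$ oracle calls, with $\kappa$ as in Section 2.2. Solving them by path following [12] takes $O(\sqrt\nu N\ln(\nu\kappa/\epsilon))$ Newton steps. We know of no better bounds for P. In this paper, for $X$ with nonempty interior, both products are replaced by sums.

- **Theorem 3.5.** $O(n(N+\ln(\kappa/\epsilon)))$ oracle calls suffice. For the problem of [7] this is $O(n(L/\sqrt\epsilon+\ln(\kappa/\epsilon)))$.
- **Theorem 3.6.** Under quadratic growth and a constraint qualification, with objective tolerance at most $\epsilon$, the same algorithm makes $O(n\ln(\kappa/\epsilon))$ calls. This is the order for a single convex program, although the constant depends on the value function of the instance.
- **Theorem 4.1.** For $n\ge4p$ and small $\epsilon$, every randomized algorithm needs $\Omega(n(N+\ln\kappa))$ calls. This matches Theorem 3.5 when $b\ge2$.
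- **Theorem 5.1.** Given a $\nu$-self-concordant barrier and a central starting point, $O(\sqrt\nu(N+\ln(\nu\kappa/\epsilon)))$ Newton steps suffice when the relaxed constraint is binding.

Sharing cuts across a search tree is an established device [14], and Fliege [5] analyzed interior-point warm starts for multicriteria problems. Sharing does not always yield an additive bound, however. With $k$ integer variables in place of the multiplicative constraint, Basu, Jiang, Kerger and Molinaro [1] proved a lower bound of order $2^k$ *times* the cost of a convex program. What makes the sum possible here is a comparison of volumes between neighboring subproblems (Lemma 3.2).

Section 2 sets up the master problem and the oracle. Section 3 develops the branch-and-bound algorithm, Section 4 proves the lower bound, and Section 5 gives the parametric Newton method. We report no computational experiments.

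## 2 Problem with a Constraint on Several Convex Factors

Write $f=(f_1,\dots,f_p)$. Inequalities and exponentials of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. A point $x\in X$ is *$\epsilon$-feasible* if $\prod_{j=1}^p f_j(x)\le(1+\epsilon)b$. Let $g(\epsilon)$ be the minimum of $f_0$ over such points, with $\min\emptyset=+\infty$.

### 2.1 Master problem

Define

$$\Delta=\Big\{u\in R^p\ \Big|\ u\ge0,\ \sum_ju_j=L\Big\},\qquad \ell_u(y)=\frac1p\sum_jy_je^{-u_j}.$$

Parts (i) and (ii) of the next lemma express the parametrizations used in [7] and [8].

**Lemma 2.1** *Let $u,u'\in\Delta$ and $0<r\le1$.*

(i) *If $x$ is $\epsilon$-feasible, then $f(x)\le(1+\epsilon)e^{k}$ for some $k\in\Delta$. This includes $\epsilon=0$.*

(ii) *$\prod_jy_j\le b\,\ell_u(y)^p$ for $y\ge0$.*

(iii) *If $\|u-u'\|\le r$, then $1\le\ell_u(e^{u'})\le1+r^2$. If $\|u-u'\|\ge r$, then $\ell_u(e^{u'})\ge1+r^2/(3p)$.*

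*Proof:* (i) The vector $\ln f(x)$ is nonnegative and has sum at most $L+\ln(1+\epsilon)$. Either raise or lower its coordinates, keeping them nonnegative, until the sum is $L$. None drops by more than $\ln(1+\epsilon)$.

(ii) This is the inequality of arithmetic and geometric means.

(iii) For $t=u'-u$ we have $\ell_u(e^{u'})-1=p^{-1}\sum_j(e^{t_j}-1-t_j)$. The function $e^\xi-1-\xi$ increases away from $0$, and it lies between $\xi^2/3$ and $\xi^2$ on $[-1,1]$. □

The value function

$$\varphi(y)=\min\{f_0(x)\mid x\in X,\ f(x)\le y\}$$

is convex, nonincreasing, lower semicontinuous and bounded below. Lemma 2.1(i) gives the master problem

$$g(0)=\min\{\varphi(e^u)\mid u\in\Delta\}.\tag{2.1}$$

We use the local coordinates $a^u_j(y)=y_je^{-u_j}-1$, whose mean is $\bar a^u(y)=\ell_u(y)-1$. If $a=a^u(y)$, $a'=a^{u'}(y)$ and $t=u'-u$, then $\sum_jt_j=0$ and hence

$$a_j=e^{t_j}a_j'+e^{t_j}-1,\qquad \bar a=\bar a'+\frac1p\sum_j\big[(e^{t_j}-1-t_j)+(e^{t_j}-1)a'_j\big].\tag{2.2}$$

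### 2.2 $(\epsilon,\delta)$-optimal solution

For $\delta\ge0$, call $x$ *$(\epsilon,\delta)$-optimal* if it is $\epsilon$-feasible and $f_0(x)\le g(0)+\delta$. The case $\delta=0$ is the $\epsilon$-optimality of [7]. An algorithm *solves* P if it returns such a point or correctly reports that P is infeasible.

Scale the variables so that $X\subset[0,1]^n$. Given $x\in[0,1]^n$, the *oracle* answers as follows. If $x\notin X$, it returns a linear inequality that is valid on $X$ and violated by $x$. If $x\in X$, it returns the value and a subgradient of each of $f_0,\dots,f_p$ at $x$. Sections 3 and 4 count only oracle calls, as in [11].

Put $\gamma=g(\epsilon)-\min_Xf_0\in[0,+\infty]$. We assume that, for some $\kappa\ge4$,

$$\operatorname{vol}X\ge\kappa^{-n},\qquad 1\le f_j\le\kappa b\ \text{ on }X\quad(j=1,\dots,p),\tag{2.3}$$

$$\delta+\gamma>0,\qquad \max_Xf_0-\min_Xf_0\le\kappa(\delta+\gamma).\tag{2.4}$$

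Such a $\kappa$ exists whenever $X$ has interior points and $\delta+\gamma>0$. The algorithm of Section 3 does not need to know it.

We call the relaxed constraint *binding* if $\gamma>0$, and in that case $\delta=0$ is allowed. By compactness, it is binding for all small $\epsilon$ if no minimizer of $f_0$ on $X$ is feasible for P. This corresponds to assumption (2.3) of [7].

## 3 Successive Underestimation with Shared Cuts

### 3.1 Cells and underestimators

For $u\in\Delta$ and $0<s\le1$, let

$$E(u,s)=\{v\in R^p\mid |v_j|e^{-u_j}\le4s\ \text{for all }j,\ \ |\ell_u(v)|\le2s^2\}.$$

The *outer cell* and *inner cell* with parameters $(u,s)$ are

$$R^+(u,s)=e^u+E(u,s),\qquad R^-(u,s)=(1-2s^2)e^u+E(u,s).$$

The *core* of a cell is obtained by replacing $E$ with $\frac12E$. On either cell, $|a_j^u|\le6s$ and $|\bar a^u|\le4s^2$.

**Lemma 3.1**

(i) *The core of $R^+(u,s)$ contains $e^{u'}$ for all $u'\in\Delta$ with $\|u'-u\|\le s$.*

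(ii) *Suppose that $R$ is an inner cell, or a cell with $s^2\le\epsilon/(4p)$. If $x\in X$ and $f(x)\le y\in R$, then $x$ is $\epsilon$-feasible.*

*Proof:* (i) Use Lemma 2.1(iii) and $|e^\xi-1|\le2|\xi|$ for $|\xi|\le1$.

(ii) We have $\ell_u(y)\le1$ in the first case and $\ell_u(y)\le1+\epsilon/(2p)$ in the second. Apply Lemma 2.1(ii) and $e^{\epsilon/2}\le1+\epsilon$. □

For $G\subset R^n\times R^p$ and $R\subset R^p$, we write $G\cap R$ for $\{(x,y)\in G\mid y\in R\}$. We say that $G$ *meets* $R$ if this set is nonempty.

**Lemma 3.2** *Let $R,R'$ be cells with parameters $(u,s),(u',s')$, where $s'\le s$, and put $q=\|u'-u\|/s$. If a convex set $G\subset[0,1]^n\times R^p$ meets the core of $R$, then*

$$\operatorname{vol}(G\cap R')\le e^{2(n+p)(1+q)}\operatorname{vol}(G\cap R).$$

*Proof:* For $y\in R'$, formula (2.2) and $\|t\|=qs\le q$ give

$$|a_j^u(y)|\le e^q(q+6)s,\qquad|\bar a^u(y)|\le e^q(4+6q+q^2/2)s^2.$$

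The center $y^c$ of $R$ has local coordinates of absolute value at most $2s^2$. Hence $R'\subset y^c+\lambda E(u,s)$ with $\lambda=3e^{2q}$.

Take $(\hat x,\hat y)\in G$ with $\hat y$ in the core of $R$. Then $R'-\hat y\subset(\lambda+\frac12)E(u,s)$. The homothety with center $(\hat x,\hat y)$ and ratio $1/(2\lambda+1)$ therefore maps $G\cap R'$ into $G\cap R$. Finally, $2\lambda+1\le e^{2(1+q)}$. □

All oracle answers are kept in a single model. Let $\hat X$ be the unit cube cut by the inequalities received so far. Let $\hat f_j$ be the maximum of the linearizations of $f_j$ received so far, initially $-\infty$. For $\zeta\in R\cup\{+\infty\}$, define the polyhedron

$$G(\zeta)=\{(x,y)\mid x\in\hat X,\ \hat f_0(x)\le\zeta,\ \hat f_j(x)\le y_j\ (j=1,\dots,p)\}.$$

It contains every $(x,y)$ with $x\in X$, $f_0(x)\le\zeta$ and $f(x)\le y$. Put $\eta=\epsilon/(144p\kappa b)$.

**Lemma 3.3** *Let $z\ge g(\epsilon)$, and let $R$ be a cell with $s^2\ge\epsilon/(16p)$. If $G(z-\delta)$ meets the core of $R$, then*

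$$b^p\kappa^{-2n}\eta^{n+p}\le\operatorname{vol}(G(z)\cap R)\le(8b)^p.$$

*Proof:* The upper bound holds because $R$ lies in a cube of side $8b$.

Let $\bar x$ minimize $f_0$ on $X$, and let $X'=\bar x+(X-\bar x)/\kappa$. By convexity and (2.4), $f_0\le g(\epsilon)+\delta$ on $X'$. By (2.3), the set $S=X'\times[\kappa b,2\kappa b]^p$ thus lies in $G(z+\delta)$ and has volume at least $b^p\kappa^{-2n}$.

Take $(\hat x,\hat y)\in G(z-\delta)$ with $\hat y$ in the core. Since $\eta\le1/2$, the set $(1-\eta)(\hat x,\hat y)+\eta S$ lies in $G(z)$. Since $\|\hat y\|\le7b$, its $y$-components are within $9\kappa b\eta\le s^2$ of $\hat y$. Every vector of norm at most $s^2$ belongs to $\frac12E(u,s)$, so these components lie in $R$. □

### 3.2 Branch-and-bound algorithm

Let $w$ denote the incumbent and $z$ its objective value. Every incumbent is $\epsilon$-feasible, so $z\ge g(\epsilon)$ throughout.

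**Procedure C$(R)$**

1° If $G(z-\delta)$ does not meet the core of $R$, return "fathomed".

2° Let $(x,y)$ be the centroid of $G(z)\cap R$. Call the oracle at $x$ and add the answer to the model.

3° If $x\notin X$, or $f_0(x)>z$, or $f_j(x)>y_j$ for some $j\ge1$, go to 1°.

4° If $x$ is $\epsilon$-feasible, set $w=x$ and $z=f_0(x)$, and go to 1°. Otherwise return "open". □

The test in 1° uses only the core, whereas the centroid is taken over the whole cell. This is what makes Lemmas 3.2 and 3.3 applicable at every call. Once $R$ has been fathomed,

$$z<\varphi(y)+\delta\quad\text{for all }y\text{ in the core of }R\text{ with }\varphi(y)<\infty.\tag{3.1}$$

Let $D$ be the least integer with $4^{-D}\le\epsilon/(4p)$, so that $4^{-D}>\epsilon/(16p)$. Let $\Delta_d$ consist of the points of $\Delta$ whose first $p-1$ coordinates are multiples of $2^{-d}/(p-1)$. Define $\pi_d:\Delta\to\Delta_d$ by rounding these coordinates down and adjusting the last one. Then $\|\pi_d(u)-u\|\le2^{-d}$ and $\pi_d\pi_{d+1}=\pi_d$.

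**Algorithm S**

*Stage 1* Start with no cuts, $z=+\infty$ and $\mathcal Q_0=\Delta_0$.

*Stage 2* For $d=0,\dots,D$, make two passes through $\mathcal Q_d$ in lexicographic order. Execute C$(R^-(u,2^{-d}))$ for each $u$ in the first pass, and C$(R^+(u,2^{-d}))$ in the second. Let $\mathcal Q_{d+1}$ be the set of $u\in\Delta_{d+1}$ for which $R^+(\pi_d(u),2^{-d})$ was declared open.

*Stage 3* If $z<\infty$, return $w$. Otherwise report that P is infeasible. □

**Lemma 3.4** *Suppose that an initial part of a run makes $T$ oracle calls, and that its executions of Procedure C have parameters $(u^1,s_1),\dots,(u^I,s_I)$. Then*

$$T\le5(n+p)W+7(n+p)\ln(1/\eta),\qquad\text{where}\quad W=I+\sum_{i<I}\frac{\|u^{i+1}-u^i\|}{s_i}.$$

*Proof:* Let $V_t$ be the volume of $G(z)\cap R$ just before call $t$. By Lemma 3.3, $V_t>0$ and $\ln(V_1/V_T)\le3(n+p)\ln(1/\eta)$.

Suppose first that calls $t$ and $t+1$ belong to the same execution. We claim that the new polytope lies in a half-space whose boundary passes through the old centroid $(x,y)$. If 3° applies, a new inequality excludes the centroid, and the claim follows. Otherwise $z$ becomes $f_0(x)$, and the new polytope satisfies $\langle\xi,x'-x\rangle\le0$, where $\xi$ is the returned subgradient of $f_0$. Here $\xi\ne0$. Indeed, $\xi=0$ would give $\gamma=0$, hence $\delta>0$ and $G(z-\delta)=\emptyset$, and there would be no further call.

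Grünbaum's theorem [6] states that each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $\ln V_{t+1}\le\ln V_t-0.45$. At least $T-I$ indices $t$ are of this kind.

Suppose next that the two calls belong to executions $i<i'$. Just before call $t$, the set $G(z)$ meets the core of the current cell, and afterwards $G(z)$ only shrinks. The $s_k$ are nonincreasing, so Lemma 3.2 gives

$$\ln V_{t+1}-\ln V_t\le2(n+p)\sum_{k=i}^{i'-1}\Big(1+\frac{\|u^{k+1}-u^k\|}{s_k}\Big).$$

Summing over $t$ yields $0.45(T-I)\le2(n+p)W+3(n+p)\ln(1/\eta)$. The assertion follows since $I\le W$ and $n+p\ge3$. □

**Theorem 3.5** *Under (2.3) and (2.4), Algorithm S solves P with $O(n(N+\ln(\kappa/\epsilon)))$ oracle calls.*

*Proof:* Each of the first $p-1$ coordinates takes at most $M_d=1+(p-1)L2^d$ values on $\Delta_d$. A pass at level $d$ therefore has at most $M_d^{p-1}$ executions.

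In a lexicographic pass through the full product grid, each of these coordinates travels at most $2M_d^{p-1}$ mesh widths. Omitting points does not lengthen the pass, and $\|u-u'\|\le\sum_{j<p}|u_j-u'_j|$. So the pass has length at most $2M_d^{p-1}2^{-d}$. The jump to the next pass has length at most $L\le M_d2^{-d}$. Consequently

$$W\le8\sum_{d=0}^DM_d^{p-1}=O(D+N).$$

Since $L\le N$, Lemma 3.4 gives the stated bound for every initial part of the run. In particular, the algorithm terminates.

If P is infeasible, either kind of output is correct. Otherwise let $u^*$ attain the minimum in (2.1). By Lemma 3.1(ii), no cell of level $D$ is declared open. Hence $R^+(\pi_d(u^*),2^{-d})$ is fathomed for some $d\le D$. Its core contains $e^{u^*}$, and (3.1) gives $z<g(0)+\delta$. □

Centroids are expensive to compute. One may instead use the center of the largest inscribed ellipsoid, which solves an explicit convex program. A cut through this center reduces the largest inscribed volume by a factor of $0.844$ or better [17]. Lemma 3.2 holds for that volume with the same proof. In Lemma 3.3 we lose at most a factor $(n+p)^{n+p}$, because by John's theorem the ellipsoid enlarged $n+p$ times contains the polytope. Theorem 3.5 then holds with an additional $O(n\ln n)$ calls.

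### 3.3 Nondegenerate problems

Call P *nondegenerate* if $g(0)<\infty$ and there are $u^*\in\Delta$, $c>0$ and $y^\circ\in R^p$ such that

$$\varphi(e^u)\ge g(0)+c\|u-u^*\|^2\ \ (u\in\Delta),\qquad\varphi(y^\circ)<\infty,\qquad\ell_{u^*}(y^\circ)<1.\tag{3.2}$$

Second-order bounds are known to leave boundedly many nodes per level near a nondegenerate minimum [4]. Solving these nodes separately would give a bound of order $n\ln(1/\epsilon)\ln(\kappa/\epsilon)$. Lemma 3.4 removes the first logarithm.

**Theorem 3.6** *Assume (2.3) and (2.4). If P is nondegenerate and $\delta\le\epsilon$, then Algorithm S makes at most $Cn\ln(\kappa/\epsilon)$ oracle calls, where $C$ depends only on $p$, $b$ and $\varphi$.*

*Proof:* Constants in this proof depend only on $p,b,\varphi$. Let $s=2^{-d}$ with $d_0\le d\le D$, where $d_0$ is a sufficiently large constant. Note that $\delta\le16ps^2$ and $\varphi(e^{u^*})=g(0)$.

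On a neighborhood $U$ of $u^*$, the numbers $\ell_u(y^\circ)$ are at most a constant less than $1$. Let $u\in U$ and $y\in R^+(u,s)$ with $\varphi(y)<\infty$. Moving $y$ a fraction $O(s^2)$ of the way to $y^\circ$ gives a point $y'$ with

$$\ell_u(y')=1-2s^2,\qquad\|y'-y\|=O(s^2),\qquad\varphi(y')\le\varphi(y)+O(s^2).\tag{3.3}$$

We claim that $z\le g(0)+O(s^2)$ after the first pass of level $d$. Let $u=\pi_d(u^*)$. If $u\notin\mathcal Q_d$, an earlier cell with $e^{u^*}$ in its core was fathomed, and (3.1) applies. Otherwise use (3.3) with $y=e^{u^*}$. Then $|a_j^u(y')|\le s+O(s^2)$, so $y'$ lies in the core of $R^-(u,s)$. Inner cells are always fathomed by Lemma 3.1(ii), and (3.1) proves the claim.

Now suppose that some $R^+(u,s)$ is declared open. It contains a point $y$ with $\varphi(y)\le z\le g(0)+O(s^2)$. Compactness, lower semicontinuity and (3.2) force $u\in U$ when $d_0$ is large. The point $y'$ of (3.3) satisfies $y'\ge1$ because $\varphi(y')<\infty$. It also satisfies $\|y'-e^u\|=O(s)$ and, by Lemma 2.1(ii), $\prod_jy'_j\le b$.

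Scaling $y'$ up by a factor $1+O(s)$ therefore gives a point $e^{u'}$ with $u'\in\Delta$ and

$$\|u'-u\|=O(s),\qquad\varphi(e^{u'})\le g(0)+O(s^2).$$

By (3.2), $\|u-u^*\|=O(s)$. So all of $\mathcal Q_{d+1}$ lies within $O(s)$ of $u^*$, and each level beyond $d_0$ contributes $O(1)$ to $W$. Thus $W=O(D)$, and Lemma 3.4 completes the proof. □

## 4 Lower Bound

The proof hides independent bit strings at many places on the constraint surface. It combines the string-guessing idea of Braun, Guzmán and Pokutta [2] with the use of many separate hard subproblems as in [1].

**Theorem 4.1** *Let $n\ge4p$, $b\ge1$, $\kappa\ge4$, $\delta\ge0$ and $\epsilon\le1/(49p^2)$. Suppose that a randomized algorithm makes at most $T$ calls and solves P with probability at least $2/3$, for every instance satisfying (2.3) and (2.4) and every valid oracle. Then*

$$T=\Omega(n(N+\ln\kappa)).$$

*This holds even if the $f_j$ are known affine functions and $X$ is a polytope.*

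*Proof:* Put $m=n-p\ge6$ and

$$f_0(x)=-x_1,\qquad y_j=f_j(x)=1+(4b-1)x_j\ \ (j\le p),\qquad v_i=x_{p+i}\ \ (i\le m).$$

Then $1\le f_j\le\kappa b$ on the cube. Every set $X$ below contains a point with $x_1=1$, whereas $\epsilon$-feasibility forces $x_1\le1/2$. So $\gamma\ge1/2$ and (2.4) holds. We append one oracle call at the point that the algorithm outputs, if there is one.

*The term $nN$.* Let $\Lambda$ consist of the points of $\Delta$ whose first $p-1$ coordinates are multiples of $7p\sqrt\epsilon$ in $[0,L/(p-1)]$. Then $M=|\Lambda|=\Omega(N)$. Take independent fair bits $\sigma_{ki}$ and consider the following constraints, which are linear on the cube:

$$\ell_k(y)\ge1+16p\epsilon\,|v_i-\sigma_{ki}|\qquad(k\in\Lambda,\ i\le m),\tag{4.1}$$

$$\ell_k(y)\ge1+8p\epsilon\qquad(k\in\Lambda),\tag{4.2}$$

$$\ell_u(y)\ge1+2\epsilon\qquad(u\in\Gamma).\tag{4.3}$$

Here $\Gamma$ is a finite set of points of $\Delta$ at distance at least $r=\sqrt{6p\epsilon}$ from $\Lambda$. It is chosen so that every $y\ge1$ with $\prod_jy_j\le(1+\epsilon)b$ violates (4.2) or (4.3).

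To see that such a $\Gamma$ exists, choose $u\in\Delta$ with $y\le(1+\epsilon)e^u$, as in Lemma 2.1(i). If $u$ is within $r$ of some $k\in\Lambda$, then $\ell_k(y)\le(1+\epsilon)(1+6p\epsilon)<1+8p\epsilon$. Otherwise $u$ is admissible for $\Gamma$ and $\ell_u(y)<1+2\epsilon$. By compactness, finitely many such $u$ suffice.

Let $X_\sigma$ be the cube cut by all these constraints. It has no $\epsilon$-feasible point. For $k\in\Lambda$, let $X_{\sigma,k}$ be obtained by omitting the single constraint (4.2) with index $k$. Each of these sets contains all points of the cube with $x_1,\dots,x_p\ge1/2$, so (2.3) holds.

By Lemma 2.1(iii), $\ell_u(e^k)\ge1+2\epsilon$ for $u\in\Gamma$, and $\ell_{k'}(e^k)\ge1+16p\epsilon$ for $k'\in\Lambda\setminus\{k\}$. Hence the point $y=e^k$, $v=(\sigma_{ki})_i$ is feasible for P on $X_{\sigma,k}$. On this instance the algorithm must therefore output an $\epsilon$-feasible point.

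The oracle scans the constraints in a fixed order, with (4.1) first, and returns the first violated one. Say that the scan *reads* $\sigma_{ki}$ if it reaches the corresponding constraint and the query would violate it for at least one value of the bit. In the run on $X_\sigma$, the history and the progress of the current scan are determined by the random seed and the bits already read. So each newly read bit is conditionally fair, and it ends the scan with probability at least $1/2$. The expected number of distinct bits read is thus at most $2(T+1)$.

Suppose that the algorithm succeeds on $X_{\sigma,k}$. Its output is not in $X_\sigma$. With the same seed, the runs on the two sets must then receive different answers at some call. At the first such call, the query satisfies all of (4.1) and has $\ell_k(y)<1+8p\epsilon$. Since $\max\{v_i,1-v_i\}\ge1/2$, the run on $X_\sigma$ reads all $m$ bits $\sigma_{k1},\dots,\sigma_{km}$.

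That run does not depend on $k$. For uniformly random $k$, the success probability is therefore at most $2(T+1)/(mM)$. It follows that $T+1\ge mM/3$.

*The term $n\ln\kappa$.* This bound is classical in nature [2,11], and the same argument proves it. Let $q=\lfloor\log_3\kappa\rfloor$ and $J_{i0}=[0,1]$. For $l=1,\dots,q$, let $J_{il}$ be the left or right closed third of $J_{i,l-1}$, according to an independent fair bit. Take $X=[0,1]^p\times\prod_iJ_{iq}$. Then (2.3) holds and P is feasible.

The oracle tests the conditions $v_i\in J_{il}$ in order of increasing $l$ and returns the first violated bound. Each test that is reached fails for at least one value of its bit. So again at most $2(T+1)$ distinct bits are read in expectation. A successful run reads all $mq$ bits, whence $T+1\ge mq/3$.

Since $m\ge6$ and $m\ge3n/4$, we conclude that $T\ge n\max\{M,q\}/8$. □

For $b\ge2$ we have $\ln(1/\epsilon)=O(N)$, which gives the following.

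**Corollary 4.2** *For fixed $p$, and for $b\ge2$, $n\ge4p$ and $\epsilon\le1/(49p^2)$, the deterministic and randomized oracle complexities of P under (2.3) and (2.4) are both*

$$\Theta\Big(n\Big[\Big(\frac{\ln b}{\sqrt\epsilon}\Big)^{p-1}+\ln\kappa\Big]\Big).$$

## 5 Parametric Newton Method

We now turn to explicitly given problems. Assume (2.3) with $\kappa$ known, and let $\gamma>0$ and $\delta=0$. Suppose that a number $z_0$ is given with

$$\max_Xf_0<z_0\le\min_Xf_0+\kappa\gamma.$$

Let $F$ be a $\nu$-self-concordant barrier, $\nu\ge1$, for

$$\Omega=\{\omega=(x,y_0,y)\mid x\in X,\ f_0(x)\le y_0\le z_0,\ f_j(x)\le y_j\le2\kappa b\ (j=1,\dots,p)\}.$$

For affine $f_j$ and a polytope with $m$ inequalities, the logarithmic barrier has $\nu=m+2p+2$. Following Renegar [15], we put $F_z=F-\nu\ln(z-y_0)$. This is a $2\nu$-self-concordant barrier for $\Omega_z=\{\omega\in\Omega\mid y_0\le z\}$.

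For a self-concordant function, let $\|\cdot\|_\omega$ be the norm given by its Hessian at $\omega$. The *Newton decrement* $\beta$ is the dual norm of its gradient. We use two standard facts [12, Sections 4.1 and 4.2].

- **(F1)** If $\beta<1$ at $\omega$, the minimizer $\omega^*$ satisfies $\|\omega^*-\omega\|_\omega\le\beta/(1-\beta)$. A Newton step stays in the domain and yields a decrement of at most $(\beta/(1-\beta))^2$.
- **(F2)** A $\nu$-self-concordant barrier satisfies $\langle\nabla F(\omega),\omega'-\omega\rangle\le\nu$ for interior $\omega$ and all $\omega'$ in the closed domain. By integration, $F(\theta\omega+(1-\theta)\omega')\le F(\omega)+\nu\ln(1/\theta)$ for $0<\theta\le1$.

We assume that a *central starting point* $\omega^0$ is given, meaning that $F_{z_0}$ has decrement at most $1/100$ there.

Let $s^2=\epsilon/(8p)$, and let $|\cdot|$ be the Euclidean norm. For $u\in\Delta$ and $\lambda\ge1$, define

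$$h(\omega)=\frac1\lambda\Big(\frac{a^u(y)}{s\sqrt p},\ \frac{\bar a^u(y)}{s^2}\Big),\qquad\rho(\omega)=|h(\omega)|,\qquad\Psi=F_z+\frac\nu2\rho^2.$$

The function $\Psi$ is self-concordant, and $\rho\le4\kappa b/(\lambda s^2)$ on $\Omega$. As in Lemma 3.1, we have two implications:

$$y=e^{u'},\ u'\in\Delta,\ \|u'-u\|\le s\ \Longrightarrow\ \rho(\omega)\le\sqrt5;\tag{5.1}$$

$$\omega\in\Omega,\ \lambda=1,\ \rho(\omega)<4\ \Longrightarrow\ x\text{ is }\epsilon\text{-feasible}.\tag{5.2}$$

Let $\tau=c/\sqrt\nu$, where $c>0$ is a sufficiently small absolute constant. Take the lexicographic pass through $\Delta_d$, where $s/2<2^{-d}\le s$, and subdivide it into steps of length at most $\tau s$. This gives a list of $O(N/\tau)$ points, and every point of $\Delta$ is within $s$ of one of them.

**Algorithm I**

*Stage 1* Let $u$ be the first point of the list, $z=z_0$ and $\omega=\omega^0$. Let $\lambda$ be the least power of $1+\tau$ exceeding $400\sqrt\nu\kappa b/s^2$.

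*Stage 2* Repeatedly apply the appropriate rule below and then make one Newton step for the updated $\Psi$.

(a) If $\rho(\omega)>7$, multiply $\lambda$ by $1+\tau$.

(b) If $4\le\rho(\omega)\le7$, move $u$ to the next point of the list. If there is none, go to Stage 3.

(c) If $\rho(\omega)<4$ and $\lambda>1$, divide $\lambda$ by $1+\tau$.

(d) If $\rho(\omega)<4$ and $\lambda=1$, set $w=x$ and replace $z$ by $z-\tau(z-y_0)$.

*Stage 3* Return $w$ if it has been set. Otherwise report that P is infeasible. □

**Theorem 5.1** *Under the assumptions of this section, Algorithm I solves P with $\delta=0$ in $O(\sqrt\nu(N+\ln(\nu\kappa/\epsilon)))$ Newton steps.*

*Proof:* Let $A$ be the linear part of $h$, and put $\mu=\min_{\Omega_z}\rho$. For a direction $v$ with $y_0$-component $v_0$, the local norm of $\Psi$ satisfies

$$\|v\|_\omega^2\ge\nu|Av|^2+\nu v_0^2/(z-y_0)^2.\tag{5.3}$$

*Invariants.* We show that $\beta\le1/50$ and $\mu\le8$ at the start of every iteration. Initially $\sqrt\nu\rho(\omega^0)\le1/100$, so both hold by (5.3).

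Assume that they hold, and let $\omega^*$ minimize $\Psi$. Then $\nabla F_z(\omega^*)=-\nu A^{\mathsf T}h(\omega^*)$. By (F2), $\langle h(\omega^*),h(\omega^*)-h(\omega')\rangle\le2$ for all $\omega'\in\Omega_z$. Thus $\rho(\omega^*)(\rho(\omega^*)-\mu)\le2$, which gives $\rho(\omega^*)\le\mu+\sqrt2$. Together with (F1) and (5.3), this yields

$$\mu\le\rho(\omega)\le\mu+1.6<10.\tag{5.4}$$

Rules (a)–(c) replace $h$ by an affine map $h'$, with linear part $A'$, such that everywhere

$$|h'-h|\le4\tau(1+|h|),\qquad\text{and hence}\qquad|(A'-A)v|\le4\tau|Av|.\tag{5.5}$$

This is clear for (a) and (c). For (b), formula (2.2) shows that $a_j$ changes by at most $2\tau s(1+|a_j|)$ and that $\bar a$ changes by at most $\tau^2s^2+2\tau s|a|/\sqrt p$. These bounds give (5.5).

By (5.3)–(5.5), rules (a)–(c) change the gradient of $\Psi$ at $\omega$ by $O(\sqrt\nu\tau)=O(c)$ in the dual norm. The new Hessian is at least $(1-4\tau)^2$ times the old one. Rule (d) changes the gradient by at most $c/(1-\tau)$ and increases the Hessian. For small $c$, the new decrement is therefore at most $1/10$, and the Newton step reduces it to at most $1/81$.

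By (5.4) and (5.5), the rules affect $\mu$ as follows.

- Under (a), we have $\mu>5.4$. It falls by at least $5\tau$ and stays above $5$.
- Under (b), we have $\mu\le7$. It rises by at most $32\tau$.
- After (c) or (d), we have $\mu\le5$, because $\omega$ remains in $\Omega_z$.

Both invariants are preserved.

*Counting (a)–(c).* Let $n_a,n_b,n_c,n_d$ count the uses of the rules in any initial part of the run. Clearly $n_b=O(N/\tau)$. The quantity $\max\{\mu,5\}$ starts at $5$ and rises only under (b), so $n_a\le7n_b$. Since $\lambda\ge1$ throughout, $n_c\le n_a+O(\tau^{-1}\ln(\nu\kappa b/\epsilon))$.

*Counting (d).* Let $\Phi=\min\Psi$. Its change in one iteration is at least the change of $\Psi$ at the new minimizer. At that point the new $\rho$ is at most $10$. By (5.5), rules (a)–(c) thus lower $\Phi$ by at most $O(\nu\tau)$.

For (d), let $z'$ be the new level and $y_0'$ the $y_0$-component of the new minimizer. By (F1) and (5.3), $z'-y_0'\le2(z-y_0)$. So $\Phi$ rises by at least

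$$\nu\ln\frac{z-y_0'}{z'-y_0'}\ge\nu\ln(1+\tau/2).$$

Initially $\Phi\ge F_{z_0}(\omega^0)-1$, by (F1) and convexity. We next bound $\Phi$ from above just before any use of (d). At that moment $z>g(\epsilon)$ by (5.2). Choose $\bar\omega\in\Omega$ with $y_0$-component $\min_Xf_0$. With $\theta=1/(2\kappa)$ and $\eta$ as in Section 3, put

$$\omega^1=(1-\theta)\bar\omega+\theta\omega^0,\qquad\omega^2=(1-\eta)\omega+\eta\omega^1.$$

Then $\rho(\omega^2)\le5$. Also $z-y_0(\omega^1)\ge\gamma/2$, so

$$z-y_0(\omega^2)\ge\eta\gamma/2\ge\eta\theta\,(z_0-y_0(\omega^0)).$$

The point $\omega^0$ has weight $\eta\theta$ in $\omega^2$. Hence (F2) gives

$$\Phi\le\Psi(\omega^2)\le F_{z_0}(\omega^0)+2\nu\ln\frac1{\eta\theta}+13\nu.$$

It follows that $n_d=O(n_a+n_b+n_c+\tau^{-1}\ln(\kappa b/\epsilon))$. Since $L\le N$, the total number of steps is as stated.

*Correctness.* Every incumbent is $\epsilon$-feasible by (5.2), and rule (d) maintains $f_0(w)<z$. Suppose that P has an optimal solution $x^*$, and choose $u^*\in\Delta$ with $f(x^*)\le e^{u^*}$. Rule (b) is applied at some $u$ within $s$ of $u^*$. At that time $\mu\ge2.4>\sqrt5$ by (5.4). By (5.1), the point $(x^*,g(0),e^{u^*})\in\Omega$ is not in $\Omega_z$. Thus $z<g(0)<z_0$. So an incumbent exists, and the final one satisfies $f_0(w)<g(0)$. □

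## References

[1] Basu, A., H. Jiang, P. Kerger and M. Molinaro, "Information complexity of mixed-integer convex optimization," arXiv:2308.11153 (2023).

[2] Braun, G., C. Guzmán and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Transactions on Information Theory 63* (2017) 4709–4724.

[3] Daskalakis, C., I. Diakonikolas and M. Yannakakis, "How good is the Chord algorithm?" arXiv:1309.7084 (2013).

[4] Du, K. and R.B. Kearfott, "The cluster problem in multivariate global optimization," *Journal of Global Optimization 5* (1994) 253–265.

[5] Fliege, J., "An efficient interior-point method for convex multicriteria optimization problems," *Mathematics of Operations Research 31* (2006) 825–845.

[6] Grünbaum, B., "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics 10* (1960) 1257–1261.

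[7] Kuno, T., H. Konno and Y. Yamamoto, "A parametric successive underestimation method for convex programming problems with an additional convex multiplicative constraint," *Journal of the Operations Research Society of Japan 35*, No. 3 (1992).

[8] Kuno, T., Y. Yajima and H. Konno, "An outer approximation method for minimizing the product of several convex functions on a convex set," *Journal of Global Optimization 3* (1993) 325–335.

[9] Kuno, T., Y. Yajima, Y. Yamamoto and H. Konno, "Convex programs with an additional constraint on the product of several convex functions," *European Journal of Operational Research 77* (1994) 314–324.

[10] Mittal, S. and A.S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming 141* (2013) 103–120.

[11] Nemirovsky, A.S. and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

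[12] Nesterov, Y., *Introductory Lectures on Convex Optimization* (Kluwer, 2004).

[13] Papadimitriou, C.H. and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science* (2000) 86–92.

[14] Quesada, I. and I.E. Grossmann, "An LP/NLP based branch and bound algorithm for convex MINLP optimization problems," *Computers & Chemical Engineering 16* (1992) 937–947.

[15] Renegar, J., "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming 40* (1988) 59–93.

[16] Rote, G., "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing 48* (1992) 337–361.

[17] Tarasov, S.P., L.G. Khachiyan and I.I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady 37* (1988) 226–230.

[18] Vavasis, S.A., "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming 57* (1992) 279–311.
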